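\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\soft}{soft}

\title{Complexity Analysis of Stochastic Optimization\\ with a Limited Number of MCMC Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Chen, Chen and Wen proved that stochastic gradient descent with Markov chain Monte Carlo estimators (MCMC-SGD) converges when the sampler has a spectral gap. If a new chain is started in every iteration, about $\epsilon^{-2}$ chains give an $\epsilon$-stationary point, and the number of transitions does not depend on the number $d$ of parameters. Implementations usually keep a fixed number of persistent chains instead. We show that the count $\epsilon^{-2}$ cannot be improved. Under the same assumptions, every algorithm with $W\le c\epsilon^{-2}$ chains needs $\Omega(d^{1/(20W)})$ transitions. This holds even if the chains start in equilibrium and run side by side, and all samples may be reused. If only the current state of the newest chain is available, $\Omega(\sqrt d)$ transitions are needed. Conversely, for fixed $\epsilon$ and $m$, we give an algorithm that uses $2m-1$ persistent chains and $O(d^{1/(m+1)})$ transitions. The optimal cost is therefore $d^{\Theta(1/W)}$ until $W$ reaches the order $\epsilon^{-2}$, where the dependence on $d$ disappears.
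\end{abstract}

\section{Introduction}

Variational Monte Carlo, policy optimization and variational inference all lead to problems of the form
\begin{equation}\label{eq:loss}
\min_{\theta\in\Theta}\ \Lc(\theta)=\E_{x\sim\pi_\theta}[f_\theta(x)],\qquad \pi_\theta(x)\propto e^{\phi_\theta(x)},
\end{equation}
where $x$ ranges over a state space $\mathcal X$ and $\Theta\subseteq\R^d$. The normalizing constant is unavailable, so the gradient is estimated by Markov chain Monte Carlo (MCMC).

Li, Chen, Chen and Wen \cite{LCCW} call the resulting method MCMC-SGD. They prove that $K$ iterations with $n$ samples each reduce the expected squared gradient norm to $O(\log K/\sqrt{nK})$, plus a bias term. They ask two things of the sampler. It must have a spectral gap $\gamma$, and in each iteration its initial law must be within bounded chi-squared distance of the current target. Restarting from a suitable law provides the second property, at the price of one chain per iteration. In practice one usually carries a fixed number $W$ of chains from each iteration to the next \cite{Tieleman}. The parameter is then a function of the past of these chains, and conditionally on the parameter they may be far from equilibrium. We ask how many chains a guarantee independent of $d$ requires, and what it costs to have fewer.

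Existing results do not answer this question. Upper bounds along one trajectory rely on a mixing time \cite{Duchi,Dorfman,Even,Beznosikov}, or on uniform ergodicity conditions and the Poisson equation \cite{Atchade,Karimi}. A spectral gap controls none of these uniformly in the size of $\mathcal X$. The lower bounds in \cite{Duchi,Beznosikov} show that the mixing time enters linearly, and the one in \cite{Even} involves a hitting time when the gradient noise is unrestricted. All three concern a single trajectory. The nonconvex lower bounds in \cite{Carmon,Arjevani,Paczolay} count exact gradients or independent samples, and so leave open whether long runs can substitute for new chains.

Our contributions are the following. They hold under the assumptions of \cite{LCCW}, with a convex parameter set.
\begin{enumerate}
\item \textbf{The number of chains in MCMC-SGD is optimal}: With $W\le c\epsilon^{-2}$ chains, every algorithm needs $\gamma^{-1}(c\,d^{1/(20W)}-W)$ transitions to find an $\epsilon$-stationary point (Theorem \ref{thm:lower}). The algorithm may store all its samples and evaluate derivatives of any order at them up to $\exp(d^{1/4})$ times.
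\item \textbf{Occasional restarts do not help}: An algorithm that runs one chain at a time, uses each sample when it is drawn, and restarts at most $c\epsilon^{-2}$ times needs $c\sqrt d/(\gamma\epsilon)$ transitions once $d\ge\epsilon^{-8}$ (Theorem \ref{thm:seq}).
\item \textbf{Concurrent chains lower the exponent}: With $2m-1$ persistent chains, $O(\gamma^{-1}d^{1/(m+1)})$ transitions suffice for fixed $\epsilon$ and $m$ (Theorem \ref{thm:upper}). In high dimension, three persistent chains thus beat $c\epsilon^{-2}$ consecutive ones.
\end{enumerate}
Let $N^*(d)$ be the least worst-case number of transitions and evaluations that gives success probability $3/4$. For fixed $\epsilon$, $\gamma\le1/9$ and $W\le c\epsilon^{-2}$, we obtain
\begin{equation}\label{eq:summary}
\frac1{20W}\le\liminf_{d\to\infty}\frac{\log N^*(d)}{\log d}\le\limsup_{d\to\infty}\frac{\log N^*(d)}{\log d}\le\frac1{\lceil W/2\rceil+1}.
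\end{equation}
For $W\ge C\epsilon^{-2}$, the cost $N^*(d)$ is bounded in $d$.

Several ingredients are borrowed. Our hard objectives are perturbations of a chain function in the style of Carmon et al.\ \cite{Carmon}. That an accurate estimate must correlate with its samples is the fingerprinting argument of \cite{BUV,HU}. The weights in Section \ref{sec:instance} are a smoothed form of sparsemax \cite{Martins}. Adding noise to permit adaptive reuse of data comes from \cite{Dwork}; see \cite{KSS} for correlated data and \cite{Arora} for stationary points under differential privacy. Our algorithm also draws on cross-fitting \cite{Chernozhukov}, control variates \cite{JZ} and replace-one stability \cite{BE}. The new devices are a family of fingerprints that are inherited from one stage to the next, which defeats concurrent chains, and a recursive estimator that cancels the influence of a chain to high order.

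Section \ref{sec:model} states the assumptions and defines the class of algorithms. Section \ref{sec:lower} proves the two lower bounds. Section \ref{sec:upper} presents and analyzes the algorithm for persistent chains.

\section{MCMC-SGD with a limited number of chains}\label{sec:model}

Throughout, $0<\epsilon\le1$, and $c,C$ are positive absolute constants whose values may change. Gradients are taken in the parameter, and matrices carry the operator norm.

\subsection{Assumptions}

\begin{assumption}\label{asm}
The set $\Theta$ is closed and convex. The maps $\theta\mapsto f_\theta(x)$ and $\theta\mapsto\phi_\theta(x)$ are $C^1$ and $C^2$ respectively. For every $\theta\in\Theta$:
\begin{enumerate}
\item[(1)] $\E_{\pi_\theta}[\nabla f_\theta]=0$, $\E_{\pi_\theta}[e^{|f_\theta|}]\le2$ and $\E_{\pi_\theta}\|\nabla f_\theta\|^2\le1$;
\item[(2)] $\sup_x\|\nabla\phi_\theta(x)\|\le1$ and $\E_{\pi_\theta}\|\nabla^2\phi_\theta\|^2\le1$;
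\item[(3)] the Markov kernel $P_\theta$ preserves $\pi_\theta$ and has norm at most $1-\gamma$ on the mean-zero functions in $L^2(\pi_\theta)$.
\end{enumerate}
\end{assumption}

Conditions (1)--(3) are Assumptions 1--4 of \cite{LCCW} with the four regularity constants set to one. As in that paper, we allow differentiation under the integral sign. Then $|\Lc|\le1$, and the gradient $g(\theta)=\mathrm{Cov}_{\pi_\theta}(f_\theta,\nabla\phi_\theta)$ is $L$-Lipschitz for an absolute constant $L\ge1$ \cite[Lemma 4]{LCCW}.

Let $\res(\theta)$ be the distance from $-g(\theta)$ to the normal cone of $\Theta$ at $\theta$. It equals $\|g(\theta)\|$ at interior points. We call $\theta$ \emph{$\epsilon$-stationary} if $\res(\theta)\le\epsilon$.

\subsection{Algorithms and their cost}

\begin{definition}\label{def:alg}
An algorithm with $W$ chains is given $\mathcal X$, $\Theta$, a point $\theta_0\in\Theta$, $\gamma$ and $\epsilon$. It performs a randomized, adaptive sequence of the following operations, each with a parameter $\theta\in\Theta$ of its choice, and then outputs a point of $\Theta$.
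\begin{enumerate}
\item[(1)] Start: open a new chain, either at a chosen state or at an exact sample from $\pi_\theta$. This may be done at most $W$ times.
\item[(2)] Transition: advance one chain by $P_\theta$ and observe its new state.
\item[(3)] Evaluation: obtain $f_\theta(x)$, $\phi_\theta(x)$ and all their derivatives in $\theta$, at any state $x$ visited so far.
\end{enumerate}
The algorithm is sequential if it applies (2) and (3) only to the current state of its newest chain.
\end{definition}

This class contains momentum, natural gradient and variance-reduced methods, as well as reweighting of old samples. MCMC-SGD with restarts is sequential. For comparison we record the guarantee of \cite[Theorem 2]{LCCW} in this setting. It rests on two standard facts, which we use again in Section \ref{sec:upper}. First, summing covariances along a stationary chain with gap $\gamma$ gives, for any vector-valued $H$,
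\begin{equation}\label{eq:var}
\E\Big\|\frac1n\sum_{t=1}^nH(x_t)-\E_\pi H\Big\|^2\le\frac{2}{\gamma n}\,\E_\pi\|H\|^2 .
\end{equation}
Second, projected gradient descent tolerates errors.

\begin{lemma}\label{lem:descent}
Let $\theta_1\in\Theta$ and $\theta_{k+1}=\proj_\Theta(\theta_k-(g(\theta_k)+e_k)/L)$. Then
\[
\sum_{k=1}^K\res(\theta_{k+1})^2\le64L+34\sum_{k=1}^K\|e_k\|^2 .
\]
\end{lemma}
\begin{proof}
Put $r_k=\|\theta_{k+1}-\theta_k\|$. The vector $L(\theta_k-\theta_{k+1})-g(\theta_k)-e_k$ is normal to $\Theta$ at $\theta_{k+1}$. Hence $\res(\theta_{k+1})\le2Lr_k+\|e_k\|$ and $\ip{g(\theta_k)+e_k}{\theta_{k+1}-\theta_k}\le-Lr_k^2$. By smoothness, $\Lc(\theta_{k+1})\le\Lc(\theta_k)-Lr_k^2/4+\|e_k\|^2/L$. Summation gives $L^2\sum r_k^2\le8L+4\sum\|e_k\|^2$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:restart}
Under Assumption \ref{asm}, projected MCMC-SGD with $C\epsilon^{-2}$ chains and $C\gamma^{-1}\epsilon^{-4}$ transitions finds an $\epsilon$-stationary point with probability at least $3/4$.
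\end{proposition}
\begin{proof}
In iteration $k$, start a chain from $\pi_{\theta_k}$ and form the empirical covariance over $n=\lceil C/(\gamma\epsilon^2)\rceil$ states. Applying \eqref{eq:var} to $(f,\nabla\phi,f\nabla\phi)$ gives $\E\|e_k\|^2\le C/(\gamma n)$. Take $K=\lceil C\epsilon^{-2}\rceil$, output a uniformly random iterate, and use Lemma \ref{lem:descent} with Markov's inequality.
\end{proof}

\section{Lower bounds on the number of chains}\label{sec:lower}

We state both results first. Their proofs share the reduction in Lemma \ref{lem:reduction}. Lemmas \ref{lem:gauss}--\ref{lem:regular} build the instance for Theorem \ref{thm:lower}, and Lemma \ref{lem:typical} limits what an algorithm can learn about it.

\begin{theorem}\label{thm:lower}
Let $0<\gamma\le1/9$, $1\le W\le c\epsilon^{-2}$ and $d\ge(C(W+\gamma N))^{20W}$. Consider any algorithm with $W$ chains that makes at most $N$ transitions and at most $\exp(d^{1/4})$ operations. There is a problem with $d$ parameters satisfying Assumption \ref{asm} on which its output is $\epsilon$-stationary with probability less than $1/4$.
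\end{theorem}

\begin{theorem}\label{thm:seq}
For sequential algorithms, the condition on $d$ in Theorem \ref{thm:lower} can be replaced by $d\ge\epsilon^{-8}$ and $N\le c\sqrt d/(\gamma\epsilon)$.
\end{theorem}

In both cases the hypotheses let us assume that $d$ exceeds any given absolute constant.

\subsection{Reduction to a function on an expander}

We use two published facts. For every perfect square there is an $8$-regular multigraph with that many vertices whose nontrivial eigenvalues have modulus at most $5\sqrt2$ \cite[Theorem 8.2]{HLW}. A $D\times k$ matrix $Z$ with independent $N(0,1/D)$ entries satisfies \cite[Theorem II.13]{DS}
\begin{equation}\label{eq:DS}
\mathbb P\big(\|Z\|>1+\sqrt{k/D}+t\big)\le e^{-Dt^2/2}.
\end{equation}

Given integers $T$ and $R$, let $V$ be the vertex set of such a graph with $1\le|V|/(d^{10}8^{2R+1})\le4$. Put $D=\lfloor d/T\rfloor$ and write $w=(w_1,\dots,w_T)$ with $w_j\in\R^D$. The other $d-TD$ coordinates are unused. Let $\B=\{w:\|w_j\|\le1\text{ for all }j\}$.

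Let $h(w,v)$ be defined for $v\in V$ and $\max_j\|w_j\|\le2$. Let $\bar h(\cdot,v)$ be its convolution with a product of copies of a fixed smooth density, rescaled to $[-d^{-2},d^{-2}]$. For a small absolute constant $c_0$, put $F(\theta,v)=c_0T^{-1}\bar h(\sqrt T\theta,v)$ and
\begin{equation}\label{eq:problem}
\Theta=T^{-1/2}\B,\quad \mathcal X=V\times\{\pm1\},\quad f_\theta(v,s)=s/2,\quad \phi_\theta(v,s)=\log(1+sF(\theta,v)).
\end{equation}
With probability $9\gamma$, the kernel $P_\theta$ \emph{moves} $v$ along a random edge, and otherwise it keeps $v$. It then redraws $s$ from $\pi_\theta(\cdot\,|\,v)$. This is a variational Monte Carlo problem with a diagonal Hamiltonian and a reversible sampler. Every $\pi_\theta$ is within a constant factor of the uniform law.

\begin{lemma}\label{lem:reduction}
Let $u_1,\dots,u_T\in\R^D$ have norms in $[0.9,1.1]$, and put $a_j=\ip{w_j}{u_j}$. Suppose that:
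\begin{enumerate}
\item[(a)] $|h|\le CT$, and $h$ is $C$-Lipschitz in each block $w_j$.
\item[(b)] For each $w\in\B$, all but $d^{-9}|V|$ vertices $v$ are regular, in the following sense. Within distance $2/d$ of $w$, the gradient $\nabla h(\cdot,v)$ is $C$-Lipschitz. Moreover, if $j=1$ or $a_{j-1}(w)\ge1/2$, then $-\nabla_{w_j}h$ stays within $0.01$ of the ray $\{\alpha u_j:\alpha\ge1\}$ there.
\end{enumerate}
Then \eqref{eq:problem} satisfies Assumption \ref{asm}, and $\res(w/\sqrt T)\ge c/\sqrt T$ for all $w\in\B$ with $a_T<1/2$.
\end{lemma}
\begin{proof}
By (a), $\|\nabla\bar h\|\le C\sqrt T$. Moving one derivative onto the mollifier gives $\|\nabla^2\bar h\|\le Cd^4$ at every vertex, while $\|\nabla^2\bar h\|\le C$ at regular vertices. So $|F|$, $\|\nabla F\|$ and the root mean square of $\|\nabla^2F\|$ over $v$ are at most $Cc_0$. Under $\pi_\theta$ the vertex is uniform and $\E[s\,|\,v]=F$. For small $c_0$ this gives conditions (1) and (2), and $\Lc$ is the average of $F/2$ over $v$. The operator $P_\theta$ is conditional expectation given $v$, followed by the lazy walk. Its norm on mean-zero functions is at most $1-9\gamma(1-5\sqrt2/8)\le1-\gamma$.

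Now let $j$ be the first index with $a_j<1/2$. The vector $e=u_j/\|u_j\|-w_j$ in block $j$ is a feasible direction, with $\|e\|\le2$ and $\ip{u_j}{e}\ge0.4$. The derivative of $\bar h$ along $e$ is at most $-0.38$ at regular vertices and at most $C$ elsewhere. Its average is therefore at most $-0.3$. Normal vectors have nonpositive inner product with $e$, so $\res\ge0.075\,c_0/\sqrt T$.
\end{proof}

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,0.3]$ and $1$ on $[0.4,\infty)$. Both hard functions are close to $-\sum_j\Psi(a_j)(3+a_{j+1})$, in which the directions $u_1,u_2,\dots$ must be found in order.

\subsection{Construction of the hard instance}\label{sec:instance}

Table \ref{tab} lists the parameters for Theorem \ref{thm:lower}, where $C_0$ is a large absolute constant. The hypothesis on $d$ gives $T\le R\le J\le d^{1/20}$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
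\begin{tabular}{|c|c|l|}\hline
Parameter & Value & Role\\ \hline
$T$ & $W+1$ & number of hidden directions\\ \hline
$R$ & $\lceil C_0(W+\gamma N)\rceil$ & bound on the number of visited vertices\\ \hline
$J$ & $R^W$ & bound on the number of revealed tags per level\\ \hline
$\sigma$ & $J^{-1}$ & amplitude of a fingerprint\\ \hline
$\vartheta$ & $(100J)^{-1}$ & detection threshold\\ \hline
$\iota$ & $J^{-5}$ & negligible correlation\\ \hline
\end{tabular}
\caption{Parameters of the construction.}\label{tab}
\end{table}

A \emph{tag} of level $j\in\{1,\dots,T\}$ is a tuple $A\in V^j$. Draw all the $u_j$, and one vector $\xi_A$ for each tag, independently from $N(0,I_D/D)$. For $A\in V^j$ put
\[
z_A=u_j+\sigma\xi_A,\qquad \lambda_A=\ip{w_j}{\xi_A}/\sigma,\qquad y_A=\ip{w_j}{z_A}=a_j+\sigma^2\lambda_A .
\]
A vertex is \emph{far} from $A$ if its distance to every entry of $A$ exceeds $R$.

The algorithm will see $u_j$ only through vectors $z_A$. A query that correlates with $u_j$ must then correlate with one of their fingerprints $\xi_A$, and the function can read off $A$. A vertex $v$ that is far from $A$ answers with $z_{(A,v)}$, whose tag remembers $A$. Any other vertex only repeats what the query already contains. Each new direction therefore needs one more chain.

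\paragraph{Reading the tags.}
Let $\chi(x)$ equal $0$ for $x\le0$, $5x^2/\vartheta$ on $[0,\vartheta]$, and $10x-5\vartheta$ for $x\ge\vartheta$. With $\Phi(x)=\int_0^x\chi$, define
\begin{equation}\label{eq:M}
M_j=a_j+\sigma^2\min_{\tau\in\R}\Big\{\tau+\sum_{A\in V^j}\Phi(\lambda_A-\tau)+\vartheta\,\Phi(2-\tau/\vartheta)\Big\}.
\end{equation}
The minimizer is the unique $\tau$ for which the weights
\[
\rho_A=\chi(\lambda_A-\tau)\quad(A\in V^j),\qquad \rho_\circ=\chi(2-\tau/\vartheta)
\]
sum to one. The extra index $\circ$, one for each level, takes the weight that no tag claims.

\paragraph{Answering.}
Let $y_j^+$ and $y_j^-$ be the largest and smallest of the numbers $a_j$ and $y_A$, $A\in V^j$. Put
\[
\tilde y_j=(y_j^+-\sigma^2)_+-(-y_j^--\sigma^2)_+\ \in\ [y_j^--\sigma^2,\ y_j^++\sigma^2].
\]
For $0\le j<T$ and $A\in V^j\cup\{\circ\}$, set
\[
Y_{A,v}=\begin{cases}a_{j+1},&A=\circ,\\ y_{(A,v)},&A\in V^j\text{ and $v$ is far from }A,\\ \tilde y_{j+1},&\text{otherwise.}\end{cases}
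\]
With $\Xi(x)=\int_0^x\Psi$, let $\smax(y,M)=M+\sigma^2\Xi((y-M)/\sigma^2+5)$. Its two partial derivatives are nonnegative and sum to one. It does not depend on $M$ when $M\le y+4\sigma^2$, and this also defines $\smax(y,-\infty)$. The hard function is
\begin{equation}\label{eq:h}
h(w,v)=-\sum_{j=0}^{T-1}\Psi(M_j)\,(3+G_{j+1}),\qquad
G_{j+1}=\sum_{A\in V^j\cup\{\circ\}}\rho_A\,\smax(Y_{A,v},M_{j+1}).
\end{equation}
At level $0$ we set $\Psi(M_0)=1$ and give weight one to the empty tuple, from which every vertex is far.

\begin{lemma}\label{lem:gauss}
With probability at least $0.9$, all the $\|u_j\|$ lie in $[0.9,1.1]$, and every set $\mathcal A$ of at most $17J^{12}$ tags satisfies
\begin{equation}\label{eq:rip}
\sum_{A\in\mathcal A}\ip{e}{\xi_A}^2\le4\|e\|^2\qquad\text{for all }e\in\R^D.
\end{equation}
\end{lemma}
\begin{proof}
Each norm condition fails with probability at most $2e^{-cD}$. By \eqref{eq:DS}, a fixed $\mathcal A$ violates \eqref{eq:rip} with probability at most $e^{-D/8}$. The logarithm of the number of sets is at most $CJ^{12}T\log|V|\le CJ^{13}(J+\log d)$. This is negligible compared with $D\ge d^{0.95}/2$.
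\end{proof}

Call this the \emph{good event}. The next three lemmas assume it. It implies $\|\xi_A\|\le2$ and, for $\|w_j\|\le2$,
\begin{equation}\label{eq:count}
\#\{A\in V^j:|\lambda_A|\ge t\}\le16J^2/t^2\qquad(t\ge\iota).
\end{equation}
Below, dots denote derivatives along a line of unit speed in $w$. Bounds on second derivatives hold almost everywhere on the line.

\begin{lemma}\label{lem:weights}
A tag has weight zero unless $\lambda_A>\vartheta$. Also $|M_j-y_j^+|\le\sigma^2$ and $\|\nabla M_j-u_j\|\le2\sigma$. The weights have locally Lipschitz gradients, and
\[
|\ddot M_j|\le40,\qquad\|\dot\rho\|_2\le20J,\qquad\|\dot\rho\|_1\le CJ^{3/2},\qquad\|\ddot\rho\|_1\le CJ^7 .
\]
Here the $\ell_2$ norm runs over $V^j$, and the $\ell_1$ norms include $\circ$.
\end{lemma}
\begin{proof}
Since $\chi(1)>1$, the minimizer satisfies $\tau>\vartheta$ and $\tau>\lambda_A-1$ for every $A$. This gives the first claim and $M_j\ge y_j^+-\sigma^2$. The trial value $\tau=(y_j^+-a_j)/\sigma^2+2\vartheta$ gives $M_j\le y_j^++\sigma^2$. By the envelope theorem, $\nabla M_j=u_j+\sigma\sum_{A\in V^j}\rho_A\xi_A$.

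Put $p_A=\chi'(\lambda_A-\tau)$, $p_\circ=\chi'(2-\tau/\vartheta)/\vartheta$ and $\dot\lambda_\circ=0$. The sum $\bar p$ of all the $p_A$, including $p_\circ$, is positive. The implicit function theorem gives the stated regularity, together with
\[
\dot\rho_A=p_A(\dot\lambda_A-\dot\tau),\qquad\dot\tau=\sum_Ap_A\dot\lambda_A/\bar p .
\]
By \eqref{eq:count}, at most $CJ^4$ tags contribute, and by \eqref{eq:rip} we have $\|\dot\lambda\|_2\le2J$ on these tags. On them $\dot\rho=(\mathrm{diag}(p)-pp^{\top}/\bar p)\dot\lambda$, and this matrix lies between $0$ and $10I$. Hence $\|\dot\rho\|_2\le20J$ and $|\ddot M_j|=\sigma^2|\sum\dot\rho_A\dot\lambda_A|\le40$.

The inequality $(\chi')^2\le20\chi/\vartheta$ gives $\sum_{A\in V^j}p_A^2\le CJ$. Therefore $\|\dot\rho\|_1\le2\sum p_A|\dot\lambda_A|\le CJ^{3/2}$.

Finally, write $\ddot\rho_A=q_A-p_A\ddot\tau$. Since $\chi''\le10/\vartheta$ and $|\dot\tau|\le2J$, we have $|q_A|\le CJ^3$ for tags and $|q_\circ|\le CJ^5$. The identity $\sum\ddot\rho_A=0$ gives $\bar p\,\ddot\tau=\sum q_A$. Thus $\|\ddot\rho\|_1\le2\sum|q_A|\le CJ^7$.
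\end{proof}

\begin{lemma}\label{lem:regular}
The function \eqref{eq:h} satisfies conditions (a) and (b) of Lemma \ref{lem:reduction}.
\end{lemma}
\begin{proof}
Write $G_{j+1}=M_{j+1}+\sigma^2\sum_A\rho_A\Xi_A$, where $\Xi_A=\Xi((Y_{A,v}-M_{j+1})/\sigma^2+5)$. Since $Y_{A,v}-M_{j+1}\le2\sigma^2$, we have $0\le\Xi_A\le7$. Hence $|G_{j+1}|\le3$, and by Lemma \ref{lem:weights} the function $G_{j+1}$ is $CJ^{-1/2}$-Lipschitz in $w_j$. It is $C$-Lipschitz in $w_{j+1}$, because $Y_{A,v}$ and $M_{j+1}$ are. This proves (a).

Fix $w\in\B$. Discard the vertices that are not far from some tag with $|\lambda_A(w)|\ge\iota$. By \eqref{eq:count}, there are at most $16J^{12}T^28^{R+1}\le d^{-9}|V|$ of them. Let $v$ be any other vertex. Within distance $2/d$ of $w$, every tag from which $v$ is not far has $|\lambda_A|\le2\iota<\vartheta$. This has two consequences there. The third case in the definition of $Y_{A,v}$ carries no weight, and $|\lambda_{(A,v)}|\le2\iota$ for all $A$.

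Put $\mu=(M_{j+1}-a_{j+1})/\sigma^2$ and $\lambda_{(\circ,v)}=0$. The contributing terms are then $\Xi_A=\Xi(\lambda_{(A,v)}-\mu+5)$. Since $|\dot\mu|\le2J$ and $|\ddot\mu|\le40J^2$,
\[
|\Xi_A-\Xi_\circ|\le2\iota,\qquad|\dot\Xi_A-\dot\Xi_\circ|\le|\dot\lambda_{(A,v)}|+C\iota J,\qquad|\ddot\Xi_A|\le CJ^2 .
\]
The weights sum to one, so
\[
\ddot G_{j+1}=\ddot M_{j+1}+\sigma^2\sum_A\Big[\ddot\rho_A(\Xi_A-\Xi_\circ)+2\dot\rho_A(\dot\Xi_A-\dot\Xi_\circ)+\rho_A\ddot\Xi_A\Big].
\]
By Lemma \ref{lem:weights}, each of the three sums is at most $CJ^2$ in absolute value. For the middle sum we use the Cauchy--Schwarz inequality and apply \eqref{eq:rip} to the tags $(A,v)$ with $\lambda_A>\vartheta$. Thus $|\ddot G_{j+1}|\le C$. Each term of $h$ therefore has a $C$-Lipschitz gradient. So does $h$, since each block occurs in at most two terms.

In the same neighbourhood, $\nabla_{w_j}G_j$ and $\nabla M_j$ are within $2\sigma$ of $u_j$. Hence
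\[
-\nabla_{w_j}h=\big[\Psi(M_{j-1})+\Psi'(M_j)(3+G_{j+1})\big]u_j+O(J^{-1/2}),
\]
where the second summand in the bracket is nonnegative, and is absent for $j=T$. If $j=1$ or $a_{j-1}(w)\ge1/2$, then $\Psi(M_{j-1})=1$. This proves (b).
\end{proof}

\subsection{Analysis of the revealed information}

Let $S\subseteq V$ be a union of at most $W$ connected sets, with $|S|\le R$. Let $\Tc_j$ consist of the tuples in $S^j$ whose entries are pairwise at distance greater than $R$. Two such entries cannot lie in the same connected set. Therefore
\begin{equation}\label{eq:pigeon}
\Tc_T=\emptyset,\qquad|\Tc_j|\le J\quad\text{for all }j.
\end{equation}
We call $w$ \emph{$t$-typical} for $S$ if, for every $1\le j\le T$,
\begin{equation}\label{eq:typical}
\Big|a_j-\sum_{A\in\Tc_j}\lambda_A\Big|\le t,\qquad|\lambda_A|\le t\quad\text{for all }A\in V^j\setminus\Tc_j .
\end{equation}

For $v\in S$, define $h_S(w,v)$ by the formulas for $h$ after three deletions. We delete the tags outside $\Tc_j$, the index $\circ$ together with the last term of \eqref{eq:M}, and the number $a_j$ from the definition of $y_j^\pm$. If $\Tc_j$ is empty, we put $M_j=-\infty$ and $\tilde y_j=0$ and drop the $j$th term of \eqref{eq:h}. After the substitution $\tau'=a_j+\sigma^2\tau$, the reduced form of \eqref{eq:M} involves only the numbers $y_A$. Also, if $A\in\Tc_j$ and $v\in S$ is far from $A$, then $(A,v)\in\Tc_{j+1}$. Thus $h_S$ depends on the Gaussian vectors only through
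\[
\mathcal Z_S=\{z_A:A\in\Tc_1\cup\dots\cup\Tc_W\}.
\]

\begin{lemma}\label{lem:typical}
If $w$ is $\iota$-typical for $S$ and within distance $2/d$ of $\B$, then $h(w,v)=h_S(w,v)$ for all $v\in S$.
\end{lemma}
\begin{proof}
We first show that the deletions do not change $\tilde y_j$. Suppose the maximum $y_j^+$ is not attained in $\Tc_j$. Then every $\lambda_A$ of level $j$ is at most $\iota$. So $a_j\le(J+1)\iota$ and $y_j^+<\sigma^2$, and $(y_j^+-\sigma^2)_+$ vanishes both before and after the deletions. The minimum is treated symmetrically.

Call level $j\ge1$ \emph{saturated} if $\sum_{A\in\Tc_j}(\lambda_A)_+\ge0.2$. In that case
\[
\sum_{A\in\Tc_j}\chi(\lambda_A-3\vartheta)\ge2-35\vartheta J>1,
\]
so $\tau>3\vartheta$. All deleted terms and weights vanish at this $\tau$. The deletions therefore change neither $M_j$ nor the remaining weights.If level $j$ is not saturated, \eqref{eq:typical} gives $a_j\le0.2+\iota$. Since $|a_j|\le1.2$, it also gives $\lambda_A\in[-1.5,0.2]$ for every $A\in V^j$. Then $M_j\le a_j+1.2\sigma^2<0.3$, while each $Y$ occurring in $G_j$ is at least $a_j-2.5\sigma^2$. The deletions can only decrease $M_j$. So in both functions $\Psi(M_j)=0$, and $\smax(Y,M_j)$ does not depend on $M_j$.

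Now consider the $j$th term of \eqref{eq:h}. It vanishes in both functions unless $j=0$ or level $j$ is saturated. In those cases the factors $\Psi(M_j)$ agree, the weights agree, and so do the contributing $Y_{A,v}$. Finally, $M_{j+1}$ either agrees or has no effect.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We simulate the algorithm, identifying each parameter $\theta$ with $w=\sqrt T\theta$. Let $S$ be the set of vertices visited so far, including the vertex produced by the current operation. Evaluations are answered, and spins are drawn, using $h_S$ in place of $h$. If the resulting formulas are undefined, we give a fixed default answer. We stop if $|S|$ exceeds $R$. There are at most $9\gamma N$ moves in expectation, so this happens with probability at most $0.01$. The output is treated as one last query.

Condition on all randomness other than the Gaussian vectors. Fix the index of an operation and a possible value of $S$. The sets $\Tc_j$ grow with $S$, so $\mathcal Z_S$ determines both whether this value occurs at that operation and, if it does, the query $w$. The vectors $\xi_A$ with $A\notin\Tc_j$ are independent of $\mathcal Z_S$. So is
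\begin{equation}\label{eq:finger}
u_j-\sigma^{-1}\sum_{A\in\Tc_j}\xi_A,
\end{equation}
because its covariance with $z_A=u_j+\sigma\xi_A$ vanishes for every $A\in\Tc_j$.

Given $\mathcal Z_S$, each quantity in \eqref{eq:typical} is therefore a centred Gaussian of variance at most $2J^3/D$. There are at most $3|V|^T$ of them. The query fails to be $(\iota/2)$-typical with probability at most
\[
6|V|^T\exp\big(-D/(16J^{13})\big)\le\exp(-cd^{0.3}).
\]
By a union bound over the operations, all queries are $(\iota/2)$-typical with probability at least $0.99$.

On the good event, every point within $2/d$ of such a query is $\iota$-typical. By Lemma \ref{lem:typical}, the mollifications of $h$ and $h_S$ then agree near the query. By induction on the operations, the simulated run coincides with the true run driven by the same randomness. Since $\Tc_T=\emptyset$, the output has $|a_T|\le\iota$. Lemmas \ref{lem:reduction} and \ref{lem:regular} show that its residual is at least $c/\sqrt{W+1}$, which exceeds $\epsilon$ by the hypothesis on $W$.

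The probability that the good event holds and the algorithm succeeds is thus at most $0.02$. Some realization in the good event has success probability at most $0.02/0.9<1/4$.
\end{proof}

\subsection{Restarting a single chain}

A sequential algorithm cannot test what it learned from one chain on another running chain. Fingerprints then need not be inherited, and a simpler instance gives a larger exponent.

\begin{proof}[Proof of Theorem \ref{thm:seq}]
Take a small absolute constant $\sigma$. Then take $R=\lfloor c_1\sqrt D\rfloor$ and $T=\lfloor c_2\epsilon^{-2}\rfloor$, with $c_1,c_2$ small. We have $D\ge d^{3/4}$ and $\log|V|\le CR$. Draw $u_j$ and $\xi_j(v)$ independently from $N(0,I_D/D)$. Put
\[
z_j(v)=u_j+\sigma\xi_j(v),\qquad y_j=\ip{w_j}{z_j(v)},\qquad\xi_j(S)=\sum_{v\in S}\xi_j(v).
\]
A \emph{cluster} is a connected set of at most $R$ vertices. Each is traced by a walk of length at most $2R$, so there are at most $e^{CR}$ clusters. With $\soft_b(y)=\mathrm{sign}(y)(|y|-b)_+$, define
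\[
h(w,v)=-\sum_{j=0}^{T-1}\Psi(y_j)\big(3+\soft_{b_j}(y_{j+1})\big),\qquad
b_j=\frac1{\sqrt R}\,\Psi\Big(0.2+\max_{S\ni v}\frac{\ip{w_j}{\xi_j(S)}}{\sigma}\Big).
\]
The maximum runs over clusters, and we set $\Psi(y_0)=1$ and $b_0=0$.

By \eqref{eq:DS} and union bounds, the following hold together with probability at least $0.9$. All $\|u_j\|$ lie in $[0.9,1.1]$. Every cluster has $\|\xi_j(S)\|\le2\sqrt{|S|}$. For any $D$ disjoint clusters, the matrix with columns $\xi_j(S)$ has norm at most $CR$; here we take $t=C\sqrt R$ in \eqref{eq:DS}.

On this event $b_j$ is $C$-Lipschitz, which gives (a). For (b), fix $w\in\B$ and $j$, and call a cluster \emph{marked} if $\ip{w_j}{\xi_j(S)}\ge\sigma/20$. If $D$ disjoint clusters were marked, then $\sigma\sqrt D/20\le CR$, which is false for small $c_1$. Every marked cluster meets a member of a maximal disjoint family of marked clusters. So, over all $j$, the marked clusters cover at most $TD8^{2R+1}\le d^{-9}|V|$ vertices. At every other vertex all the $b_j$ vanish within $2/d$ of $w$. There $h=-\sum_j\Psi(y_j)(3+y_{j+1})$, and (b) follows from $\|z_j(v)-u_j\|\le2\sigma$.

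Divide the run into phases. A phase begins at each start, and whenever a move would raise the number of vertices seen in the current phase above $R$. There are at most $W+(\text{number of moves})/R$ phases. Since $TR\ge c\sqrt d/\epsilon$, the hypotheses make this less than $T$ with probability at least $0.99$. We stop the simulation below if it reaches phase $T$.

In phase $j$, simulate the algorithm with
\[
h_j(w,v)=-\sum_{i<j}\Psi(y_i)\big(3+\soft_{b_i}(y_{i+1})\big)-3\Psi(y_j).
\]
Let $S$ be the cluster seen so far in this phase. The simulation has used only the vectors of index less than $j$ and the $z_j(v)$ with $v\in S$. As in \eqref{eq:finger}, these are independent of $u_j-\xi_j(S)/\sigma$ and of all vectors of higher index. Except with probability $CTe^{-cD/R}$, the query and the current vertex therefore satisfy
\[
|a_j-\ip{w_j}{\xi_j(S)}/\sigma|\le0.01,\qquad|y_i|\le\tfrac12R^{-1/2}\quad(i>j).
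\]
Near such a query, the terms of $h$ with index greater than $j$ vanish. If $\Psi(y_j)>0$, then $a_j\ge0.25$, so $b_j=R^{-1/2}$ and $\soft_{b_j}(y_{j+1})=0$. Hence $h=h_j$ within distance $2/d$ of the query.

Since $D/R\ge d^{3/8}$, a union bound covers all operations. The simulated output is independent of $u_T$, so it has $a_T<1/2$ except with probability $e^{-D/8}$. We conclude as in the proof of Theorem \ref{thm:lower}.
\end{proof}

\section{Convergence with persistent chains}\label{sec:upper}

We now show that the exponent in Theorem \ref{thm:lower} must decay like $1/W$. Let $W=2m-1$. The algorithm keeps several copies of the parameter, and evaluates each chain only at copies that depend very weakly on that chain. Gaussian noise hides the remaining dependence.

\subsection{Gradient approximation by cross-evaluation}

For a large absolute constant $C_1$, put
\[
K=\lceil C_1\epsilon^{-2}\rceil,\quad b=C_1/\epsilon,\quad\kappa=\epsilon/C_1,\quad\varrho=(K+1)(2b+1),
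\]
and let $\Theta'=\{\theta\in\Theta:\|\theta-\theta_0\|\le\varrho\}$. In this section $C_*$ denotes constants that depend only on $\epsilon$ and $m$.

All chains use the kernel $P=P_{\theta_0}$, with invariant law $\pi=\pi_{\theta_0}$, and samples are reweighted. Put $\tilde f_\theta=b\tanh(f_\theta/b)$ and
\[
U(\theta,x)=e^{\phi_\theta(x)-\phi_{\theta_0}(x)}\big(1,\tilde f_\theta,\nabla\phi_\theta,\tilde f_\theta\nabla\phi_\theta\big)(x),\qquad\bar U(\theta)=\E_\pi U(\theta,\cdot).
\]
On $\Theta'$ we have $|\phi_\theta-\phi_{\theta_0}|\le\varrho$. Assumption \ref{asm} therefore gives
\begin{equation}\label{eq:U}
\|U(\theta,x)\|\le C_*,\qquad\E_\pi\|\nabla U(\theta,\cdot)\|^2\le C_*\qquad(\theta\in\Theta').
\end{equation}
In particular, $\theta\mapsto U(\theta,\cdot)$ is $C_*$-Lipschitz into $L^2(\pi)$, and $\bar U$ is $C_*$-Lipschitz.

Let $\Gamma$ first project $(p_0,p_1,p_2,p_3)$ onto the convex set
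\[
\{e^{-\varrho}\le p_0\le e^{\varrho},\ |p_1|\le bp_0,\ \|p_2\|\le p_0,\ \|p_3\|\le bp_0\}
\]
and then return $p_3/p_0-p_1p_2/p_0^2$. This map is $C_*$-Lipschitz and bounded by $2b$. For $\theta\in\Theta'$, it sends $\bar U(\theta)$ to $\mathrm{Cov}_{\pi_\theta}(\tilde f_\theta,\nabla\phi_\theta)$. Since $|f-\tilde f|\le f^2/b$ and $\E_{\pi_\theta}[f_\theta^2]\le2$,
\begin{equation}\label{eq:bias}
\|\Gamma(\bar U(\theta))-g(\theta)\|\le4/b .
\end{equation}

There is one copy $\theta^\alpha$ of the parameter for each ordering $\alpha=(\alpha(1),\dots,\alpha(W))$ of the chains. Position $i$ has \emph{rank} $\lfloor i/2\rfloor+1\in\{1,\dots,m\}$. Let $\hat U_a(\theta)$ be the average of $U(\theta,\cdot)$ over the current batch of chain $a$. For $i$ of rank $m$, put $E(\alpha,i)=\hat U_{\alpha(i)}(\theta^\alpha)$. For $i$ of rank $r<m$, let $\alpha'$ be $\alpha$ with positions $i$ and $2r$ exchanged, and put
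\begin{equation}\label{eq:rec}
E(\alpha,i)=E(\alpha',2r)+E(\alpha,2r+1)-E(\alpha',2r+1).
\end{equation}
The positions on the right have rank $r+1$. The first term evaluates chain $\alpha(i)$ at a nearby copy that depends less on it. The other two use a different chain to correct for the displacement. With three chains,
\[
E((1,2,3),1)=\hat U_1(\theta^{(2,1,3)})+\hat U_3(\theta^{(1,2,3)})-\hat U_3(\theta^{(2,1,3)}).
\]

\begin{algorithm}[H]
\caption{MCMC-SGD with cross-evaluated persistent chains}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The point $\theta_0$, the number $W=2m-1$ of chains and the batch size $n$.
\STATE Start $W$ independent chains from $\pi$. Set $y_0^\alpha=\theta_0$ for all $\alpha$.
\FOR{$k=1,\dots,K+1$}
\STATE Draw one vector $\zeta_k\sim N(0,\kappa^2I_d/d)$. Set $\theta_k^\alpha=\proj_{\Theta'}(y_{k-1}^\alpha+\zeta_k)$ for all $\alpha$.
\STATE Advance each chain by $2n$ transitions. Its last $n$ states form its batch.
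\STATE Compute $E(\alpha,1)$ at the points $\theta_k^\alpha$ by \eqref{eq:rec}. Set $y_k^\alpha=\theta_k^\alpha-\Gamma(E(\alpha,1))/L$.
\ENDFOR
\STATE Output $\theta_k^{(1,\dots,W)}$, with $k$ uniform in $\{2,\dots,K+1\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the MCMC error}

The first lemma says that a spectral gap erases a small dependence once Gaussian noise has been added.

\begin{lemma}\label{lem:mask}
Let $(x_t)$ be a stationary chain with kernel $P$, and let $\mathcal G$ be a $\sigma$-field independent of it. Let $y^*\in\R^d$ be $\mathcal G$-measurable. Let $y$ be determined by $\mathcal G$ and the chain up to time $0$, with $\|y-y^*\|\le\Delta$. Let $\zeta\sim N(0,\kappa^2I_d/d)$ be independent of $\mathcal G$ and the chain. If $\Lambda\ge0$ and $\sup_z\E_\pi[\Lambda(z,\cdot)^2]\le1$, then
\[
\E\,\Lambda(y+\zeta,x_t)\le2\qquad\text{whenever }\gamma t\ge d\Delta^2/(2\kappa^2).
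\]
\end{lemma}
\begin{proof}
Put $\Lambda_0(z,\cdot)=P^t\Lambda(z,\cdot)-\E_\pi\Lambda(z,\cdot)$, whose $L^2(\pi)$ norm is at most $e^{-\gamma t}$. By the Markov property, the expectation is at most $1+\E|\Lambda_0(y+\zeta,x_0)|$. Shift the mean of the Gaussian from $y$ to $y^*$. The likelihood ratio has second moment at most $e^{d\Delta^2/\kappa^2}$, and $y^*+\zeta$ is independent of $x_0\sim\pi$. The Cauchy--Schwarz inequality gives $\E|\Lambda_0(y+\zeta,x_0)|\le e^{d\Delta^2/(2\kappa^2)-\gamma t}\le1$.
\end{proof}

For the analysis, add one more independent chain. Run the same recursions, with the same $\zeta_k$, for all injections $\alpha:\{1,\dots,W\}\to\{1,\dots,W+1\}$. Formula \eqref{eq:rec} only rearranges $\alpha$. Hence $y_k^\alpha$ is a function of the noise and of the chains in the range of $\alpha$, and the actual algorithm is unaffected.

We say that $\alpha$ and $\beta$ \emph{agree to rank $\ell$} if they coincide at all positions of rank at most $\ell$. This is vacuous for $\ell=0$.

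Put $\delta=(\gamma n)^{-1/2}$. We write $X\lesssim\delta^q$ if, for each $\eta>0$, there is a constant $C_\eta\ge1$ depending only on $\eta,\epsilon,m$ such that
\[
\mathbb P(X>C_\eta\delta^q)\le\eta\qquad\text{whenever }(\gamma n)^{m+1}\ge C_\eta d .
\]
We use a number of such bounds that depends only on $\epsilon$ and $m$, so union bounds allow us to combine them.

\begin{lemma}\label{lem:stable}
For every $1\le k\le K+1$, the following hold in iteration $k$.
\begin{enumerate}
\item[(1)] $\|E(\alpha,1)-\bar U(\theta_k^\alpha)\|\lesssim\delta$ for all $\alpha$.
\item[(2)] If $\alpha,\beta$ agree to rank $\ell$, where $0\le\ell\le m-1$, then $\|y_k^\alpha-y_k^\beta\|\lesssim\delta^{\ell+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (2) is trivial for $k=0$. Assume it for $k-1$. The noise is shared and projection is nonexpansive, so the same bounds hold for $\theta^\alpha:=\theta_k^\alpha$. Put $\nu_a=\hat U_a-\bar U$ and $\nu(\alpha,i)=E(\alpha,i)-\bar U(\theta^\alpha)$. The errors $\nu(\alpha,i)$ also satisfy \eqref{eq:rec}.

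\paragraph{Positions of rank $m$.}
Let $i$ have rank $m$ and let $a=\alpha(i)$. Form $\alpha^*$ by replacing $a$ with the chain that $\alpha$ does not use. Put $y=y_{k-1}^\alpha$ and $y^*=y_{k-1}^{\alpha^*}$. Then $y^*$ is independent of chain $a$. Since $\alpha$ and $\alpha^*$ agree to rank $m-1$, we have $\|y-y^*\|\lesssim\delta^m$.

Let $(x_t)$ be chain $a$, with time $0$ at the beginning of iteration $k$. With $\Lambda(z,x)=\|(\nabla U)(\proj_{\Theta'}z,x)\|$,
\[
\|\hat U_a(\theta^\alpha)-\hat U_a(\theta^{\alpha^*})\|\le\|y-y^*\|\int_0^1\frac1n\sum_{t=n+1}^{2n}\Lambda\big(y^*+s(y-y^*)+\zeta_k,\,x_t\big)\,ds .
\]
Given $\eta$, take $\Delta=C_\eta\delta^m$. Replace $y$ by $y^*$ on the event $\|y-y^*\|>\Delta$, whose probability is at most $\eta$. Now apply Lemma \ref{lem:mask}, with $\mathcal G$ generated by the other chains and the earlier noise. Its condition becomes
\[
(\gamma n)^{m+1}\ge C_\eta^2d/(2\kappa^2).
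\]
Under this condition, \eqref{eq:U} shows that the integral has expectation at most $C_*$. Markov's inequality and the Lipschitz bound on $\bar U$ give
\begin{equation}\label{eq:ghost}
\|\nu(\alpha,i)-\nu_a(\theta^{\alpha^*})\|\lesssim\delta^m .
\end{equation}

Suppose also that $\beta(i)=a$. The pair $(\theta^{\alpha^*},\theta^{\beta^*})$ is independent of chain $a$. Conditionally on this pair, \eqref{eq:var} and \eqref{eq:U} bound the root mean squares of $\nu_a(\theta^{\alpha^*})$ and $\nu_a(\theta^{\alpha^*})-\nu_a(\theta^{\beta^*})$ by
\begin{equation}\label{eq:rms}
C_*\delta\qquad\text{and}\qquad C_*\delta\,\|\theta^{\alpha^*}-\theta^{\beta^*}\|
\end{equation}
respectively. Thus $\|\nu(\alpha,i)\|\lesssim\delta$. Since $\nu(\alpha,1)$ is a signed sum of $3^{m-1}$ such errors, statement (1) follows.

\paragraph{Positions of lower rank.}
We prove the following claim by downward induction on $r$. Suppose that $i$ has rank $r$, that $\alpha(i)=\beta(i)$, and that $\alpha,\beta$ agree to rank $\ell$, where $0\le\ell\le\min\{r-1,m-2\}$. Then
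\begin{equation}\label{eq:claim}
\|\nu(\alpha,i)-\nu(\beta,i)\|\lesssim\delta^{\ell+2}.
\end{equation}
For $r=m$ this follows from \eqref{eq:ghost} and \eqref{eq:rms}, because $\alpha^*$ and $\beta^*$ agree to rank $\ell$.

Let $r<m$. The injections $\alpha$ and $\alpha'$ agree to rank $r-1$ and at position $2r+1$. The claim for rank $r+1$ gives
\[
\|\nu(\alpha,i)-\nu(\alpha',2r)\|=\|\nu(\alpha,2r+1)-\nu(\alpha',2r+1)\|\lesssim\delta^{r+1},
\]
and the same holds for $\beta$. Moreover, $\alpha'$ and $\beta'$ agree to rank $\ell$ and at position $2r$. So $\|\nu(\alpha',2r)-\nu(\beta',2r)\|\lesssim\delta^{\ell+2}$. As $r+1\ge\ell+2$, this proves \eqref{eq:claim}.

\paragraph{Closing the induction.}
Let $\alpha,\beta$ agree to rank $\ell$, where $1\le\ell\le m-1$. Expand $\nu(\alpha,1)$ and $\nu(\beta,1)$ by \eqref{eq:rec} until all positions have rank $\ell$. Only positions of rank at most $\ell$ are exchanged, so corresponding injections in the two expansions still agree to rank $\ell$. Apply \eqref{eq:claim} to each pair of terms, with $r=\ell$ and agreement to rank $\ell-1$. This gives $\|\nu(\alpha,1)-\nu(\beta,1)\|\lesssim\delta^{\ell+1}$. For $\ell=0$ the same bound follows from (1). Finally,
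\[
\|y_k^\alpha-y_k^\beta\|\le C_*\|\theta^\alpha-\theta^\beta\|+C_*\|\nu(\alpha,1)-\nu(\beta,1)\|\lesssim\delta^{\ell+1}.\qedhere
\]
\end{proof}

\subsection{First order convergence}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{asm} hold and let $m\ge1$. There is a constant $C_*=C_*(\epsilon,m)$ such that Algorithm \ref{alg}, with $2m-1$ chains and $n=\lceil C_*\gamma^{-1}d^{1/(m+1)}\rceil$, returns an $\epsilon$-stationary point with probability at least $3/4$. It makes $O(\gamma^{-1}d^{1/(m+1)})$ operations, where the implied constant depends only on $\epsilon$ and $m$.
\end{theorem}
\begin{proof}
Fix $\alpha=(1,\dots,W)$. With probability at least $0.99$, we have $\sum_k\|\zeta_k\|^2\le100(K+1)\kappa^2$, and hence $\sum_k\|\zeta_k\|\le K+1$. Since $\|\Gamma\|\le2b$, the iteration with projection onto $\Theta$ then stays within distance $\varrho$ of $\theta_0$. It therefore coincides with the iteration that projects onto $\Theta'$. Lemma \ref{lem:descent} applies with
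\[
e_k=\Gamma(E(\alpha,1))-g(\theta_k^\alpha)-L\zeta_{k+1}.
\]
By \eqref{eq:bias} and Lemma \ref{lem:stable}, a large enough $C_*$ ensures that $\|e_k\|\le5/b+L\|\zeta_{k+1}\|$ for all $k$, with probability at least $0.99$. For large $C_1$, the average of $\res(\theta_{k+1}^\alpha)^2$ over $1\le k\le K$ is then at most $\epsilon^2/10$. At least nine tenths of these iterates are $\epsilon$-stationary, so the success probability exceeds $3/4$. The algorithm makes $2nW(K+1)$ transitions, and at most $W!+1$ evaluations per transition.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} give \eqref{eq:summary}; when $W$ is even, one chain is left unused. For $m=1$, Algorithm \ref{alg} is sequential, so the exponent $1/2$ in Theorem \ref{thm:seq} is exact. The exact initial samples can be replaced by a single burn-in from any law at finite chi-squared distance from $\pi$.

\section{Conclusions}

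Under the spectral gap assumption of \cite{LCCW}, a guarantee independent of the dimension requires $\Theta(\epsilon^{-2})$ chains, and MCMC-SGD with one chain per iteration attains this number. With fewer chains the optimal cost is $d^{\Theta(1/W)}$. It is of order $\sqrt d$ if the chains are used one after another.

Three questions remain open. (1) We have determined the exponent of $d$ only up to a constant factor. In particular, we do not know whether two concurrent chains are better than one. (2) Our proof of Theorem \ref{thm:upper} gives a constant that is at least exponential in $1/\epsilon$. The theorem identifies how the cost grows with $d$, but it is not a practical guarantee, and it would be useful to reach the same exponents with polynomial dependence on $\epsilon$. (3) Our hard problems are posed on a product of balls and use an artificial ansatz. It is natural to ask whether the lower bounds persist for $\Theta=\R^d$, or for the samplers and ansatzes used in practice.

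\end{document}
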